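# The Price of Per-Arm Switching Costs in Online Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player repeatedly selects $I$ of $K$ base arms under a combinatorial constraint and pays $\lambda$ for each arm it replaces. We show that this cost worsens the dependence of the regret on $I$ polynomially, even when all losses are observed. We determine the worst-case minimax regret up to universal constants, for all $K\ge 2I$, all $\lambda$ and all horizons $T$. For $\lambda\ge1$ and large $T$ it is $\Theta\big(I^{5/4}\sqrt{\lambda T\ln(eK/I)}\big)$. For shorter horizons it grows as $T^{2/3}$, a rate usually attributed to partial feedback. More precisely, the worst-case penalty is the fourth root of the longest edge of the action polytope. The lower bound uses an error-correcting code with a flat Hadamard spectrum, and the matching algorithm needs only a linear optimization oracle. Finally, the penalty is at most polylogarithmic on every network-flow action set, including paths and rankings, although these polytopes can have edges of length $I$.

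**Index Terms:** online combinatorial optimization, switching costs, minimax regret, combinatorial bandits, network flows

## I. Introduction

In an online decision problem, a player chooses an action in every round and is compared with the best fixed action in hindsight. Often an action consists of many parts, such as the links of a route or the positions of a ranking, and each part that is changed must be paid for.

For $K$ unstructured actions and an oblivious adversary, the effect of switching costs depends on the feedback. Under bandit feedback, a unit cost raises the minimax regret to $\tilde\Theta(K^{1/3}T^{2/3})$ [2], [3], and Gan [4] recently found the exact logarithmic factor. Under full feedback, a cost $\lambda$ only multiplies the regret by $O(\sqrt{1+\lambda})$ [5], [6]. Feedback graphs are classified in [7].

Dong and Tan [1] studied combinatorial actions with a cost per replaced arm. They treated all $I$-subsets of $K$ arms under bandit and semi-bandit feedback. They asked for the right dependence on $I$, and proposed shortest paths, rankings and multitask problems for further study. For constrained action sets a more basic question comes first: *how much regret do per-arm costs cause by themselves, when no feedback is hidden?* Any such regret is incurred under every feedback model.

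Write $H=\ln(eK/I)$. Without switching costs, the worst-case regret under full feedback is $\Theta(I\sqrt{HT})$ for large $T$ [8], [9]; see [10] for rankings. The optimal algorithms move slowly in the convex hull of the actions, but the actions sampled from them need not move slowly. The lazy algorithm of [6], with one expert per action, gives $O(I^{3/2}\sqrt{(1+\lambda)HT})$. Efficient lazy algorithms appear in [5], [11], [12]. Rounding the iterates of Agarwal et al. [13] gives $\tilde O(K^{1/2}I^{3/4}\sqrt{\lambda T})$ for $\lambda\ge1$. This has exponent $5/4$ when $K=O(I)$, but it is polynomial in $K$. We know of no earlier lower bound above $I\sqrt{(1+\lambda)HT}$.

In this paper we determine the worst-case regret up to constants. The exponent of $I$ is $5/4$, the dependence on $K$ is logarithmic, and there is a $T^{2/3}$ regime in which full feedback is no better than semi-bandit feedback. We also determine the regret of each individual network-flow set up to logarithms. This class contains all the examples named in [1]. The gaps of [1] for unconstrained subsets under partial feedback are a separate question, which we do not address.

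Section II states the results, Section III proves the lower bounds, and Section IV gives the algorithms. The Appendix contains three deferred proofs.

## II. Problem Formulation and Main Results

Let $[n]=\{1,\dots,n\}$. An *action set* is a nonempty set $\mathcal A\subseteq\{A\in\{0,1\}^K:\|A\|_1=I\}$. The number of replaced arms is $d(A,A')=\frac12\|A-A'\|_1$.

The adversary fixes $l_1,\dots,l_T\in[0,1]^K$ in advance. In round $t$, a randomized policy $\pi$ picks $A_t\in\mathcal A$ and then observes $l_t$. The $\lambda$-switching regret is
$$R_\lambda(\pi,l_{1:T})=\mathbb E\Big[\sum_{t=1}^T\langle A_t,l_t\rangle+\lambda\sum_{t=2}^Td(A_t,A_{t-1})\Big]-\min_{A\in\mathcal A}\sum_{t=1}^T\langle A,l_t\rangle ,$$
and $R^*_\lambda(\mathcal A)=\inf_\pi\sup_{l_{1:T}}R_\lambda(\pi,l_{1:T})$. We omit the charge for the first action used in [1], since it is the same for all policies. Constants in $O$, $\Omega$ and $\Theta$ are universal, and a tilde hides powers of $\ln(2KT)$.

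Let $\Delta(\mathcal A)\le I$ be the largest value of $d(A,A')$ over the edges $[A,A']$ of the polytope $\operatorname{conv}\mathcal A$. For example, $\Delta(\mathcal A)\le 1$ for the bases of a matroid. Define
$$\mathsf r(\Delta,\lambda)=\min\Big\{T,\ \sqrt{HT}+\min\big\{\Delta^{1/4}\sqrt{\lambda HT},\ (\lambda H)^{1/3}T^{2/3}\big\}\Big\}.$$

**Theorem 1.** For all $K\ge2I$, $1\le\Delta\le I$, $T\ge1$ and $\lambda\ge0$, some action set with $\Delta(\mathcal A)\le\Delta$ has
$$R^*_\lambda(\mathcal A)=\Omega\big(I\,\mathsf r(\Delta,\lambda)\big).$$

**Theorem 2.** Let $1\le\Delta\le I$. Every action set with $\Delta(\mathcal A)\le\Delta$ has
$$R^*_\lambda(\mathcal A)=O\big(I\,\mathsf r(\Delta,\lambda)\big).$$
This is attained with $\operatorname{poly}(K,T)$ arithmetic operations and calls to a linear optimization oracle for $\mathcal A$.

Long edges permit a penalty but do not force one. Let the arms be the edges of a loopless directed multigraph. Let $\partial$ be its incidence matrix, so that $\partial\mathbf 1_e=\mathbf 1_v-\mathbf 1_u$ for $e=(u,v)$. An action set is a *flow set* if it equals $\{A\in\{0,1\}^K:\partial A=b\}$ for some $b$. Examples are all $I$-subsets, multitask problems, paths in a layered graph, and the perfect matchings of any bipartite graph.

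**Theorem 3.** Every flow set with diameter $D=\max_{A,A'}d(A,A')$ has
$$R^*_\lambda(\mathcal A)=\tilde\Theta\big(D\min\{T,\sqrt{(1+\lambda)T}\}\big).$$
The lower bound has no logarithmic loss and holds for every action set. The upper bound loses a factor $O(\ln^{7/2}(2KT))$.

In particular, ranking $n$ items has regret $\tilde\Theta(n\sqrt{(1+\lambda)T})$ for $T\ge\lambda$.

**Table I.** Bounds for $\lambda\ge1$ and $T\ge\lambda HI^{3/2}$.

| | worst action set | worst set with edges at most $\Delta$ | each flow set |
|---|---|---|---|
| lower bound | $\Omega(I^{5/4}\sqrt{\lambda HT})$ | $\Omega(I\Delta^{1/4}\sqrt{\lambda HT})$ | $\Omega(D\sqrt{\lambda T})$ |
| upper bound | $O(I^{5/4}\sqrt{\lambda HT})$ | $O(I\Delta^{1/4}\sqrt{\lambda HT})$ | $\tilde O(D\sqrt{\lambda T})$ |

**Corollary 4.** The following hold in the worst case over action sets.

(a) If $K=2I$ and $1\le\lambda\le T\le\lambda I^{3/2}$, the minimax regret is $\Theta(I\lambda^{1/3}T^{2/3})$ under both full and semi-bandit feedback.

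(b) If $K\ge2I$ and every change of action instead costs a flat amount $\mu$, the minimax regret is $\Theta(I\,\mathsf r(I,\mu/I))$.

*Proof.* (a) Theorem 1 gives both lower bounds. For both upper bounds, run the $O(\sqrt{KIT})$ semi-bandit algorithm of [9] in batches of length $\lceil\lambda^{2/3}T^{1/3}\rceil$.

(b) The lower bound follows from $d\le I$. For the upper bound, let $q=\lceil(2eK/I)^2\rceil$. A greedy packing gives at least $q^I/(2^Iq^{I/2})\ge|\mathcal A|$ words in $[q]^I$ at pairwise distance at least $I/2$. Append a different word to each action, using $Iq$ new arms of zero loss. Now apply Theorem 2 with $\lambda=2\mu/I$. ∎

## III. Lower Bound Analysis

As in [1], [3], we bound the regret against a random loss sequence. We use Khintchine's inequality [14]: for independent uniform signs $\xi_i$, we have $\mathbb E|\sum_i\alpha_i\xi_i|\ge\|\alpha\|_2/\sqrt2$.

### A. Blocks in Which Switching Does Not Pay

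**Lemma 5.** Let $v_1,\dots,v_M\in[-1,1]^K$, and let $B\ge1$ be an integer with $MB\le T$. Suppose that
$$(B-1)\,|\langle A-A',v_j\rangle|\le2\lambda\, d(A,A')\quad\text{for all } j \text{ and all } A,A'\in\mathcal A.\tag{1}$$
Then $R^*_\lambda(\mathcal A)\ge\frac B2\,\mathbb E\max_{A}\langle A,\sum_j\xi_jv_j\rangle$.

*Proof.* Use the loss $\frac12(\mathbf 1-\xi_jv_j)$ throughout the $j$th block of $B$ rounds, and zero loss after block $M$. Let $A$ be the player's first action in block $j$, and let $m$ be the distance it then moves within the block. Every later action of the block is within distance $m$ of $A$. By (1), these actions save at most $\lambda m$ in total, which is what the movement costs.

Since $A$ is independent of $\xi_j$, the block costs the player at least $BI/2$ in expectation. Subtracting the loss of the best action proves the claim. ∎

*Proof of the lower bound in Theorem 3.* Take $v_j=A-A'$ with $d(A,A')=D$. Then (1) holds for $B=\min\{T,\lfloor1+\lambda\rfloor\}$. With $M=\lfloor T/B\rfloor$, we get $R^*_\lambda\ge\frac B2D\sqrt{M/2}\ge D\sqrt{BT}/4$. ∎

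### B. Proof of Theorem 1

To allow longer blocks, we make all actions far apart while keeping their losses close in each single block. The blocks use orthogonal directions, so the best action still gains from all of them. Orthogonal directions are used against an adaptive adversary's opponent in [15]. Here they must be realized obliviously on a set of binary vectors, which the following code achieves. It is constructed in Appendix A, in the spirit of Spencer's pigeonhole argument [16].

**Lemma 6.** Let $n$ be a power of two, and let $U$ be an orthogonal matrix with entries $\pm n^{-1/2}$. There is a set $\mathcal C\subseteq\{\pm1\}^n$ such that

1. distinct words differ in at least $n/100$ positions;
2. $\|U(\chi-\chi')\|_\infty\le4096$ for all $\chi,\chi'\in\mathcal C$;
3. $\mathbb E\max_{\chi\in\mathcal C}\langle\xi,U\chi\rangle\ge n/4$ for uniform $\xi\in\{\pm1\}^n$.

> **Algorithm 1: The flat-code action set and loss sequence**
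>
> *Input:* a power of two $n\le I$, and integers $h,B\ge1$ with $2^h\le K/I$ and $hnB\le T$.
>
> *Step 1.* Let $m=\lfloor I/n\rfloor$. Use the arms $(k,j,w)\in[m]\times[n]\times\{\pm1\}^h$, together with $I-mn$ arms that belong to every action. Any other arm is unused.
>
> *Step 2.* An action chooses a word $\chi^{k,a}\in\mathcal C$ for each $k\in[m]$ and $a\in[h]$. For each $(k,j)$ it pulls the arm $(k,j,(\chi^{k,1}_j,\dots,\chi^{k,h}_j))$.
>
> *Step 3.* For $a\in[h]$ and $i\in[n]$, let $v_{a,i}(k,j,w)=\sqrt n\,U_{ij}w_a$, and let $v_{a,i}$ vanish on the other arms. In Lemma 5, use each $v_{a,i}$ for $N=\lfloor T/(hnB)\rfloor$ blocks.

**Lemma 7.** Let $\kappa=50\cdot4096$. The set in Algorithm 1 has $\Delta(\mathcal A)\le n$. If $B\le1+\lambda\sqrt n/\kappa$, then $R^*_\lambda(\mathcal A)\ge\frac I{32}\sqrt{hBT}$.

*Proof.* The polytope is a product over $k$. An edge therefore changes only one factor, and has length at most $n$.

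We have $\langle A,v_{a,i}\rangle=\sqrt n\sum_k(U\chi^{k,a})_i$. Each factor in which $A$ and $A'$ differ adds at most $4096\sqrt n$ to $|\langle A-A',v_{a,i}\rangle|$, and at least $n/100$ to $d(A,A')$. Thus (1) holds.

Let $S$ have $n$ independent coordinates, each a sum of $N$ uniform signs. Writing $S_i=\xi_i|S_i|$ and applying Jensen's inequality gives $\mathbb E\max_\chi\langle S,U\chi\rangle\ge\sqrt{N/2}\cdot n/4$. The $mh$ words of an action can be optimized separately, so Lemma 5 gives
$$R^*_\lambda(\mathcal A)\ge\frac B2\,\sqrt n\;mh\,\sqrt{\frac N2}\,\frac n4\ge\frac I{32}\sqrt{hBT}.$$
The last step uses $mn\ge I/2$ and $N\ge T/(2hnB)$. ∎

*Proof of Theorem 1.* Let $h=\min\{T,\lfloor\log_2(K/I)\rfloor\}$. The choice $n=B=1$ gives $\Omega(I\sqrt{hT})$. This finishes the proof if $h=T$. Otherwise $h\ge H/3$. Put
$$\bar B=\min\{T/h,\ \lambda\sqrt\Delta,\ \lambda^{2/3}(T/h)^{1/3}\}.$$
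Then $\mathsf r(\Delta,\lambda)=O(\sqrt{hT}+\sqrt{h\bar BT})$, so we may assume $\bar B\ge2\kappa$.

Take $B=\lfloor\bar B/(2\kappa)\rfloor$, and let $n$ be the largest power of two not exceeding $\max\{1,(\bar B/\lambda)^2\}$. Then
$$n\le\Delta,\qquad \lambda\sqrt n\ge\bar B/\sqrt2,\qquad nB\le\max\{\bar B,\bar B^3/\lambda^2\}\le T/h.$$
Lemma 7 gives $\Omega(I\sqrt{h\bar BT})$. ∎

## IV. Algorithms for General Action Sets and Flow Sets

### A. Algorithm for General Action Sets

We follow a Gaussian perturbed leader [5], [17], with a bonus for each arm proportional to the logarithm of its inverse selection probability. Adding a regularizer to a randomized smoothing is also the idea of [13]. The entropic bonus used here removes the polynomial dependence on $K$, and a wall-crossing formula brings in $\Delta$.

Discard the arms that lie in no action, keeping $K$ as an upper bound on the number of arms. Let $A(y)$ maximize $\langle A,y\rangle$ over $\mathcal A$, and let $g$ be a standard Gaussian vector. For $\sigma>0$ put $\tau=\sigma\sqrt{2H}$ and
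$$\Phi(y)=\mathbb E\max_A\langle A,y+\tau g\rangle,\qquad J_L(u)=\Phi(u-L)+\sigma\sum_ie^{-u_i/\sigma}.$$
The function $\Phi$ is smooth and convex, with $\nabla\Phi(y)=\mathbb EA(y+\tau g)$. Write $G=\nabla^2\Phi$. Since $\ln|\mathcal A|\le IH$,
$$\mathbb E\max_A\langle A,g\rangle\le I\sqrt{2H}.\tag{2}$$

> **Algorithm 2: Perturbed leader with entropic bonuses**
>
> Draw $g$ once. In round $t$:
>
> (a) Let $L=\sum_{r<t}l_r$ and $u=\arg\min J_L$.
>
> (b) Play $A_t=A(u-L+\tau g)$.

**Lemma 8.** If $\Delta(\mathcal A)\le\Delta$, then every $C^1$ curve $y(s)$ satisfies
$$\mathbb E\,d\big(A(y(0)+\tau g),A(y(1)+\tau g)\big)\le\sqrt{\frac{\Delta I}{2\sigma}}\int_0^1\sqrt{\dot y^\top G(y)\dot y}\;ds .$$
Moreover, $\operatorname{tr}G\le I/\sigma$.

*Proof.* Gaussian integration by parts and (2) give $\operatorname{tr}G(y)=\mathbb E\langle g,A(y+\tau g)\rangle/\tau\le I/\sigma$.

For an edge $f=[A,A']$ of the polytope, let $c_f=A-A'$. Let $W_f\subseteq c_f^\perp$ be the cone on which both endpoints are maximizers. With $\varphi$ the density of $\tau g$, define the surface integral
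$$p_f(y)=\|c_f\|_2^{-1}\int_{W_f}\varphi(w-y)\,dw .$$

Consider the segment from $y+\tau g$ to $y+v+\tau g$. Almost surely its endpoints have unique maximizers and it avoids all normal cones of codimension at least two. By a change of variables, it crosses $W_f$ with probability $|\langle c_f,v\rangle|\int_0^1p_f(y+sv)\,ds$. At such a crossing the maximizer jumps by $\operatorname{sign}(\langle c_f,v\rangle)\,c_f$. Taking the expectation of the sum of the jumps shows that
$$G(y)=\sum_fp_f(y)\,c_fc_f^\top .$$

A jump replaces $\|c_f\|_2^2/2\le\Delta$ arms. By Cauchy–Schwarz, the expected number of replaced arms per unit of $s$ is
$$\frac12\sum_fp_f\|c_f\|_2^2|\langle c_f,v\rangle|\le\frac12\sqrt{2\Delta\operatorname{tr}G}\,\sqrt{v^\top Gv}.$$
This proves the claim for segments. For a curve, apply it to inscribed polygons and pass to the limit. ∎

**Lemma 9.** With $\sigma=\sqrt{T(1+\lambda\sqrt\Delta)/(6H)}$, Algorithm 2 has $R_\lambda\le I\sqrt{6HT(1+\lambda\sqrt\Delta)}$.

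*Proof.* The average $\bar x$ of all actions has positive coordinates, and $\Phi(y)\ge\langle\bar x,y\rangle$. Hence $J_L$ is coercive. Its Hessian is positive definite, so its minimizer $u(L)$ is unique and smooth in $L$.

Put $y=u-L$, $x=\nabla\Phi(y)$ and $\Psi(L)=\min J_L$. Then $x$ is the expected action, and
$$x_i=e^{-u_i/\sigma},\qquad u\ge0,\qquad\nabla\Psi=-x .$$
Evaluating $J_0$ at $\sigma\ln(K/I)\mathbf 1$ and using (2) gives the first bound below. Jensen's inequality gives the second:
$$\Psi(0)\le3\sigma IH,\qquad\Psi(L)\ge\max_A\langle A,u-L\rangle\ge-\min_A\langle A,L\rangle.\tag{3}$$

Now move $L$ with velocity $l=l_t$ for unit time. Then $\dot y=\dot u-l$ and $(G\dot y)_i=\dot x_i=-x_i\dot u_i/\sigma$. Therefore
$$0\le\dot y^\top G\dot y=\frac1\sigma\sum_ix_i\dot u_i(l_i-\dot u_i)\le\frac I{4\sigma}.\tag{4}$$
By Lemma 8, $\mathbb E\,d(A_t,A_{t+1})\le I\sqrt\Delta/(2\sigma)$.

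The first inequality in (4) gives $\sum x_i\dot u_i^2\le\sum x_i\dot u_il_i$. Cauchy–Schwarz then gives $\sum x_i\dot u_il_i\le\sum x_il_i^2\le I$. Thus $\ddot\Psi=-\langle\dot x,l\rangle\le I/\sigma$, and round $t$ changes $\Psi$ by at most $-\mathbb E\langle A_t,l_t\rangle+I/(2\sigma)$. Summing and using (3),
$$R_\lambda\le3\sigma IH+\frac{TI(1+\lambda\sqrt\Delta)}{2\sigma}.$$
Substituting $\sigma$ completes the proof. ∎

*Proof of Theorem 2.* A constant action has regret at most $IT$, which settles the case $\lambda\ge T$. Lemma 9 gives the bound involving $\Delta$, which settles the case $\lambda=0$.

For $0<\lambda<T$, also consider batches of length $B=\lceil\lambda^{2/3}(T/H)^{1/3}\rceil\le T$, as in [1], [2]. Run Algorithm 2, tuned for zero switching cost, on the batch losses divided by $B$. The regret is at most
$$I\sqrt{12HTB}+\lambda IT/B=O\big(I\sqrt{HT}+I(\lambda H)^{1/3}T^{2/3}\big).$$
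Use whichever of the three policies has the smallest bound. Appendix B gives the implementation. ∎

### B. Algorithm for Flow Sets

We prove the upper bound in Theorem 3. Assume $D\ge1$ and put $\Gamma=10\ln(2KT)$. We begin with two reductions.

First, the player may round each observed loss to an independent bit with the same mean. This preserves its expected loss and does not increase the expected loss of the best action. The game is then finite. By the minimax theorem, it suffices to bound the regret against an arbitrary *known distribution* of loss sequences.

Second, replace each edge $e=(u,v)$ by a new vertex $m_e$ and two edges $(u,m_e)$ and $(v,m_e)$. They carry $A_e$ and $1-A_e$, and have losses $l_{t,e}$ and $0$. The new graph $(V,E)$ is simple and, after isolated vertices are deleted, has $n\le3K$ vertices. By total unimodularity, for a new vector $b$,
$$\operatorname{conv}\mathcal A=\{x\ge0:\partial x=b\}.$$
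Actions are now within $\ell_1$-distance $4D$ of each other. A change of action still costs at most $\lambda D$.

Suppose that $A$ minimizes $\langle\cdot,z\rangle$ for some $z\in[0,1]^E$. Linear programming duality gives *reduced costs* $a\ge0$ with $a-z\in\operatorname{range}\partial^\top$ and
$$\langle A'-A,z\rangle=\langle A',a\rangle\quad\text{for all }A'\in\mathcal A.\tag{5}$$
For a basic dual solution, $a$ vanishes on a spanning forest, so $a\in[0,n]^E$.

> **Algorithm 3: Best response on random batches**
>
> *Input:* a real $B\ge1$ and the distribution of the losses. Set $\gamma=1-1/B$, and $l_t=0$ for $t>T$.
>
> (a) Start a batch at $t_1=1$. Start a new batch at each later round independently with probability $1/B$. Call the starting times $t_1<t_2<\cdots$.
>
> (b) Let $Z(t)=\sum_{r\ge t}\gamma^{r-t}\,\mathbb E[l_r\mid l_{1:t-1}]$ and $z_k=Z(t_k)/B\in[0,1]^E$.
>
> (c) Throughout batch $k$, play a minimizer of $\langle\cdot,z_k\rangle$. Let $a_k$ be its reduced costs.

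The analysis rests on two facts. A batch loss can fluctuate strongly only if part of it is predictable, and the player profits from predictable losses through (5). To match these effects edge by edge, we complete each edge to a circulation that is short and has small predictable loss. The next lemma, proved in Appendix C, does this online.

**Lemma 10.** Let $s\ge\Gamma^3$. Suppose that pairs $(z_k,a_k)\in[0,1]^E\times[0,n]^E$ with $a_k-z_k\in\operatorname{range}\partial^\top$ arrive for $k\le T+1$. Put
$$w_k(e)=s+\sum_{j<k}a_{j,e}.$$
From the first $k-1$ pairs one can choose vectors $F_k(v)\in\mathbb R^E$, $v\in V$, with the following property. For every edge $e=(u,v)$, the vector $C_{k,e}=\mathbf 1_e+F_k(u)-F_k(v)$ satisfies
$$\|C_{k,e}\|_1\le c\,\Gamma^2\,\frac{w_k(e)}s,\qquad\sum_{j\le k}|\langle C_{j,e},z_j\rangle|\le c\,\Gamma^4w_k(e),\tag{6}$$
where $c$ is a universal constant.

*Proof of the upper bound in Theorem 3.* Apply Lemma 10 with $s=c'(\Gamma^7+\Gamma^{5/2}\sqrt T/B)$, where $c'$ is a large constant. Let $X_k$ be the total loss vector of batch $k$. Let $\mathbb E_k$ condition on $t_1,\dots,t_k$ and the losses before $t_k$. Then $\mathbb E_kX_k=Bz_k$. This information also determines $w_{k+1}$ and $F_{k+1}$.

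*Step 1: Variance of a batch.* Let $C$ be a vector known at the start of batch $k$, and put $f_t=\langle C,l_t\rangle$. Expanding the square gives
$$\mathbb E_k\langle C,X_k\rangle^2=\sum_{t\ge t_k}\gamma^{t-t_k}\,\mathbb E_k\big[f_t^2+2\gamma f_t\langle C,Z(t+1)\rangle\big].$$
The event $t_{k+1}=t+1$ has conditional probability $\gamma^{t-t_k}/B$, independently of the losses. Since $|f_t|\le\|C\|_1$,
$$\mathbb E_k\langle C,X_k\rangle^2\le B\|C\|_1^2+2B^2\|C\|_1\,\mathbb E_k|\langle C,z_{k+1}\rangle| .\tag{7}$$

*Step 2: One martingale per edge.* Define
$$\eta_{k,e}=\langle C_{k+1,e},Bz_k-X_k\rangle,\qquad M_e(r)=\sum_{k\le T}\eta_{k,e}\mathbf 1\{w_{k+1}(e)\le r\},\qquad Y_e=\sum_{k\le T}a_{k,e}.$$
Each $M_e(r)$ has mean zero. Let $A^*$ be the best action in hindsight. By (5), the expected regret without switching costs is
$$R_0=\mathbb E\sum_{k\le T}\langle A^*,Bz_k-X_k-Ba_k\rangle .$$

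Every action satisfies $A=\sum_eA_eC_{k+1,e}+\sum_vb_vF_{k+1}(v)$. The second sum does not depend on $A$, and its inner product with $Bz_k-X_k$ has mean zero. Hence $R_0=\mathbb E\langle A^*,M(\infty)-BY\rangle$. For any fixed action $A^0$, this gives
$$R_0=\mathbb E\big[\langle A^*-A^0,M(2s)\rangle+\langle A^*,M(\infty)-M(2s)-BY\rangle\big].\tag{8}$$

*Step 3: Concentration.* Let $J=\lceil\log_2(2n^2T)\rceil\le\Gamma$. We claim that, outside an event of probability $O((K\Gamma+T)e^{-\Gamma})$,
$$|M_e(r)|\le Br/8\quad\text{for all }e\text{ and all }r\in\{2s,4s,\dots,2^Js\}.\tag{9}$$

Fix $e$, $r$ and a sign. Put $\beta=c\Gamma^2r/s$ and $\theta=16\Gamma/(Br)$. If $t_k\le T$ and $w_{k+1}(e)\le r$, set
$$\eta_k=\pm\eta_{k,e},\qquad W_k=B\beta^2+2B^2\beta\,|\langle C_{k+1,e},z_{k+1}\rangle|\le3B^2\beta^2 .$$
Otherwise set both to zero. By (6) and (7), $\mathbb E_k\eta_k^2\le\mathbb E_kW_k$. Since $\theta B\beta=16c\Gamma^3/s$, a large $c'$ ensures that $\theta^2W_k\le1/16$ and $\theta B\beta(\Gamma+1)\le1$.

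It follows that $\zeta_k=\theta\eta_k-4\theta^2W_k$ satisfies
$$\mathbb E_k[\zeta_k+\zeta_k^2]\le\mathbb E_k[-4\theta^2W_k+2\theta^2\eta_k^2+32\theta^4W_k^2]\le0 .$$
For all real $x$ we have $e^{\min\{x,1\}}\le1+x+x^2$. Iterated conditioning and Markov's inequality therefore give $\sum_k\min\{\zeta_k,1\}\le\Gamma$ with probability at least $1-e^{-\Gamma}$.

Outside an event of probability $(T+1)e^{-\Gamma}$, at most $2T/B+2\Gamma$ batches start by round $T$, and each has length at most $B(\Gamma+1)$. In that case every $\zeta_k\le1$. Using (6) to sum the $W_k$, we obtain
$$\sum_k\eta_k\le\frac\Gamma\theta+4\theta\sum_kW_k\le\frac{Br}{16}+Br\cdot O\Big(\frac{\Gamma^5T}{B^2s^2}+\frac{\Gamma^7}s\Big)\le\frac{Br}8$$
for large $c'$. A union bound proves (9).

*Step 4: Conclusion.* Assume (9). If $Y_e\le s$, then $M_e(\infty)=M_e(2s)$. Otherwise, some $r$ in (9) satisfies $s+Y_e\le r\le4Y_e$, and so
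$$M_e(\infty)-M_e(2s)\le B(4Y_e+2s)/8\le BY_e .$$
Thus the second term in (8) is nonpositive. The first is at most $4D\cdot Bs/4=DBs$.

By (6), the bracket in (8) is always at most $O(\Gamma^2K^2T^3)$. Since $e^{-\Gamma}=(2KT)^{-10}$, the failure of (9) contributes $O(1)$. The expected switching cost is at most $\lambda DT/B$. The total is
$$O\big(D(\Gamma^7B+\Gamma^{5/2}\sqrt T+\lambda T/B)\big).$$
Take $B=\Gamma^{-7/2}\sqrt{(1+\lambda)T}$ if this is at least one. A constant action always has regret at most $DT$. This covers both the remaining case and the minimum with $T$. ∎

## V. Conclusion

Per-arm switching costs can raise the regret polynomially without any restriction on feedback. At long horizons the worst-case penalty is of order $\Delta^{1/4}$, and on flow sets it is at most polylogarithmic. Our flow policy comes from the minimax theorem, and we do not claim that it is efficient. An efficient version, and the corresponding question for non-bipartite matchings, are left open.

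## Appendix

### A. Proof of Lemma 6

Let $\mathcal N\subseteq\{\pm1\}^n$ be maximal subject to property 1. Every sign vector is within Euclidean distance $\sqrt n/5$ of $\mathcal N$. Approximating $\operatorname{sign}(U^\top\xi)$ and using Khintchine's inequality,
$$\mathbb E\max_{\chi\in\mathcal N}\langle\xi,U\chi\rangle\ge\mathbb E\|U^\top\xi\|_1-n/5\ge n/2 .\tag{10}$$
If $n<4096$, take $\mathcal C=\mathcal N$. Property 2 holds because $\|U\chi\|_2=\sqrt n$.

Otherwise let $Q=2048$. Label $\chi$ by the vector $z\in\mathbb Z^n$ obtained by rounding $U\chi/Q$ toward zero. Each label class $\mathcal N_z$ has properties 1 and 2. Since $\|z\|_1\le\|z\|_2^2\le n/Q^2$, the number of labels is at most
$$e^{n/Q}\Big(\sum_{j\in\mathbb Z}e^{-Q|j|}\Big)^n\le e^{n/1024}.$$

A convex $L$-Lipschitz function $f$ of independent signs satisfies $\Pr(f>\mathbb Ef+t)\le e^{-t^2/(8L^2)}$ [18, Theorem 6.10]. Apply this to $f_z(\xi)=\max_{\chi\in\mathcal N_z}\langle\xi,U\chi\rangle\le n$, with $L=\sqrt n$ and $t=n/8$. If every class had $\mathbb Ef_z<n/4$, then
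$$\mathbb E\max_zf_z\le3n/8+ne^{n/1024-n/512}<n/2,$$
contradicting (10). Some class therefore has property 3. ∎

### B. Implementation of Algorithm 2

We may assume $\lambda<T$, so $\sigma$ and $1/\sigma$ are polynomially bounded. Unused arms are found with $K$ oracle calls. By (3) and $\Psi(L)\le\Psi(0)$, the minimizer $u$ lies in $[0,\bar u]^K$, where $\bar u=IT+3\sigma IH$.

On this box, one oracle call with a fresh Gaussian vector gives an unbiased gradient of $J_L$ in $[-1,1]^K$. After $O(K^2\bar u^2/\epsilon^2)$ calls, projected stochastic gradient descent returns a point $\hat u$, independent of $g$, with $\mathbb E[J_L(\hat u)-J_L(u)]\le\epsilon$.

Put $v=\hat u-u$ and $q(s)=v^\top G(u-L+sv)v$. Then $0\le q\le q_0:=K\bar u^2I/\sigma$. This bound and Taylor's formula give
$$\frac1{2q_0}\Big(\int_0^1q\Big)^2\le\int_0^1(1-s)q(s)\,ds\le J_L(\hat u)-J_L(u).$$
By Lemma 8, the actions computed from $u$ and $\hat u$ are at expected distance at most $\delta=\sqrt{\Delta I/(2\sigma)}\,(2q_0\epsilon)^{1/4}$. The regret increases by at most $(1+2\lambda)T\delta$, which is at most one for an inverse-polynomial $\epsilon$. ∎

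### C. Proof of Lemma 10

We route through a hierarchy of random centers, as in tree embeddings and oblivious routing [19], [20]. Paths between centers are built by recursion on intermediate vertices, a device also used in [21]. The difficulty here is that the lengths $w_k$ change adversarially.

Treat each connected component separately. A circulation $C$, meaning $\partial C=0$, satisfies
$$|\langle C,a_k\rangle|=|\langle C,z_k\rangle|\le\|C\|_1 .\tag{11}$$
Let $\rho_k$ be the undirected shortest-path metric for the lengths $w_k$. It is nondecreasing in $k$ and at most $2^Js$, where $J=\lceil\log_2(2n^2T)\rceil\le\Gamma$.

*Step 1: Learning paths.* Consider at most $n$ experts with nonnegative losses that differ by at most $R$ in each round. Hedge with rate $\epsilon/R$ has total loss at most $(1+\epsilon)(L^*+R\ln n/\epsilon)$, where $L^*$ is the loss of any expert. This is the bound of [22], applied after subtracting each round's smallest loss. We take $\epsilon=1/\Gamma$.

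For $0\le i\le J$ and vertices $u,v$ within $2^i$ hops, we define $P^i_k(u,v)\in\mathbb R^E$ with $\partial P^i_k(u,v)=\mathbf 1_v-\mathbf 1_u$ and $\ell_1$-norm at most $2^i$.

For $i=0$, it is $0$ if $u=v$, and otherwise $\pm\mathbf 1_e$ for the edge joining them. For $i\ge1$, the experts are the vertices $m$ within $2^{i-1}$ hops of both $u$ and $v$. Expert $m$ proposes $P_k^{i-1}(u,m)+P_k^{i-1}(m,v)$, and a proposal $P$ has loss $|\langle P,a_k\rangle|$. Two proposals differ by a circulation, so (11) allows $R=2^{i+1}$. Let $P_k^i(u,v)$ be the Hedge average of the proposals.

By convexity and induction on $i$, splitting at a middle vertex, every $u$–$v$ path $\mathsf p$ with at most $2^i$ edges satisfies
$$\sum_{j<k}|\langle P^i_j(u,v),a_j\rangle|\le(1+\epsilon)^i\Big(\sum_{e\in\mathsf p}\sum_{j<k}a_{j,e}+i\,2^{i+1}\Gamma^2\Big).$$

Let $i_k=i_k(u,v)$ be the least $i\ge0$ with $2^is\ge\rho_k(u,v)$, and put $P_k=P_k^{i_k}$. In particular $P_k(u,u)=0$. A $\rho_k$-geodesic has at most $2^{i_k}$ edges. Since $s\ge\Gamma^3$,
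$$\|P_k(u,v)\|_1\le\frac{2\rho_k(u,v)}s,\qquad\sum_{j<k}|\langle P_j^{i_k}(u,v),a_j\rangle|\le14\rho_k(u,v).\tag{12}$$

*Step 2: Triangles.* Fix an edge $e=(u,v)$. For vertices $x,y$, define
$$Q_k(x,y)=P_k(u,y)+P_k(y,x)-P_k(u,x),\qquad\delta_k=\rho_k(u,x)+\rho_k(u,y).$$
Then $Q_k$ is a circulation, and
$$\|Q_k\|_1\le4\delta_k/s,\qquad\sum_{j\le k}|\langle Q_j,z_j\rangle|=O(\Gamma\delta_k).\tag{13}$$
The first bound follows from (12). For the second, note that the three levels $i_j$ involved are nondecreasing in $j$. They are therefore constant on each of at most $3J+1$ intervals. In each interval, bound the last term by (11) and the sum of the earlier terms by (12).

The same argument shows that the circulation $\mathbf 1_e-P_k(u,v)$ satisfies (13) with $w_k(e)$ in place of $\delta_k$.

*Step 3: Centers.* Fix a root $o$ and put $r_i=2^is$. For a vertex $t$, let $p_k^i(t,\cdot)$ be the distribution proportional to $\exp(-\rho_k(t,\cdot)/r_i)$ on the following set: $\{t\}$ if $i=0$, the whole component if $0<i<J$, and $\{o\}$ if $i=J$.

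Its normalizing constant lies in $[\exp(-1),n]$. The mean of $\rho_k(t,\cdot)/r_i$ equals the entropy minus the logarithm of this constant, so it is at most $\ln n+1\le\Gamma$. Define
$$q^i_k(t;x,y)=p^i_k(t,x)\,p^{i+1}_k(t,y),\qquad F_k(t)=\sum_{i<J}\sum_{x,y}q_k^i(t;x,y)\,P_k(y,x).$$

Substitute $P_k(y,x)=Q_k(x,y)+P_k(u,x)-P_k(u,y)$. The last two terms telescope over $i$ to $P_k(u,t)-P_k(u,o)$. Hence
$$C_{k,e}=\mathbf 1_e-P_k(u,v)+\sum_{i<J}\sum_{x,y}\big(q_k^i(u;x,y)-q_k^i(v;x,y)\big)Q_k(x,y).\tag{14}$$
The coefficients satisfy, pointwise in $(x,y)$,
$$|q^i_k(u)-q^i_k(v)|\le\min\{1,3w_k(e)/r_i\}\,\big(q^i_k(u)+q^i_k(v)\big).\tag{15}$$
Indeed, for $i=0$ the minimum is one. For $i\ge1$ the two supports coincide, and the logarithms of the two probabilities differ by at most $2w_k(e)/r_i+2w_k(e)/r_{i+1}$.

*Step 4: Summation.* Fix $k$, $i$ and $t\in\{u,v\}$. Write $w=w_k(e)$ and $r=r_i$. For $j\le k$, put $q_j=q^i_j(t;\cdot,\cdot)$ and
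$$\alpha_j(x,y)=\rho_j(t,x)/r_i+\rho_j(t,y)/r_{i+1}.$$
On its support, $q_j=\exp(-\alpha_j)/N_j$. Here $\alpha_j$ is nondecreasing in $j$, and $N_j\in[\exp(-2),n^2]$ is nonincreasing. Also $\sum_{x,y}q_j\alpha_j\le2\Gamma$ and $\delta_j\le2r\alpha_j+2w$. By (13),
$$\sum_{x,y}q_k\|Q_k\|_1=O\big(\Gamma(r+w)/s\big).\tag{16}$$

Split $[k]$ into $O(\Gamma)$ intervals, on each of which $N_j$ falls by at most a factor of two. Consider an interval starting at $j_0$ and a pair $(x,y)$. Group its indices by $\nu=\lfloor\alpha_j-\alpha_{j_0}\rfloor\ge0$. In group $\nu$ we have $q_j\le2\exp(-\nu)\,q_{j_0}$. By (13) at the group's last index, the sum of $|\langle Q_j,z_j\rangle|$ over the group is
$$O\big(\Gamma\,(r(\alpha_{j_0}+\nu+1)+w)\big).$$
Summing over $\nu$, over $(x,y)$ and over the intervals gives
$$\sum_{j\le k}\sum_{x,y}q_j|\langle Q_j,z_j\rangle|=O\big(\Gamma^3(r+w)\big).\tag{17}$$

Finally, $w_j(e)\le w$ and $(r+w)\min\{1,3w/r\}\le4w$. Insert (15)–(17) into (14), and sum over $t\in\{u,v\}$ and the $J\le\Gamma$ levels. Together with the bound on $\mathbf 1_e-P_k(u,v)$ from Step 2, this gives (6). ∎
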